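# OPTIMAL SEARCH DIRECTIONS FOR THE KUSHNER–GAVIN PROCESS WITH GAINS $a/n$

Claude

*Autonomous unpublished manuscript*

Kushner and Gavin minimize a regression function by successive line searches, each stopped by Kesten's count of sign changes, and leave the directions almost arbitrary. We ask how much the directions alone can improve the rate of convergence. The gains are $a/n$, the difference intervals are $cn^{-1/6}$, and each search stops at its $N$th sign change. The function is strongly convex on $R^r$ with Lipschitz Hessian, the errors are independent, identically distributed and regular (for example, normal), and the initial point has a positive density. Let $H$ be the Hessian at the minimum. The best almost sure exponent of convergence is shown to be $\min\{1/3,(2N+1)a\Lambda\}$, where $\Lambda=1/\operatorname{tr}H^{-1}$ for independent identically distributed directions, $\Lambda=\lambda_{\max}(H)/r$ for directions fixed in advance, and $\Lambda=\lambda_{\max}(H)$ for directions which depend on the observations. The last value is attained by one rule which uses no knowledge of the function.

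*Key words and phrases.* Stochastic approximation, Kesten's rule, search directions, rate of convergence, critical gain.

## 1. Introduction

The procedure of Kiefer and Wolfowitz (1952) can locate the minimum of a strongly convex function with Lipschitz Hessian to within order $n^{-1/3}$ from $n$ noisy values, and this is the minimax rate (Polyak and Tsybakov (1990)). With gains $a/n$, the rate is obtained only if $a$ is large enough. In several dimensions, the limit theorems of Fabian (1968), Spall (1992) and Prashanth et al. (2017) all require a lower bound on the product of $a$ and the *smallest* eigenvalue of the Hessian. The known remedies change the gains or the estimate. One may multiply the step by an estimated inverse Hessian (Spall (2000)), or take larger steps and average the iterates (Polyak and Juditsky (1992), Dippon and Renz (1997)).

Sensitivity to the gains also motivated Kushner and Gavin (1973). Kesten (1958) had proposed to reduce the gain only when the iterates reverse their motion; see Delyon and Juditsky (1993) for a later vector version. Kushner and Gavin combined searches of this kind along successive lines. They proved a convergence theorem for nearly arbitrary directions, and suggested, by analogy with conjugate gradients, that this freedom should be useful. They gave no rate. Later comparisons of directions, such as that of Chen et al. (2021), concern independent draws from a fixed distribution.

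We ask what the freedom is worth. *If the gains are given, and may be too small, how fast can the process be made to converge by choosing only the directions?* We have not found this question in the literature.

One might expect the flattest direction of the function to set the limit. In fact the limit is set by the *largest* eigenvalue $\lambda$ of the Hessian $H$ at the minimum. Under the conditions of Section 2, the effective curvature is at best $1/\operatorname{tr}H^{-1}$ for independent identically distributed directions, $\lambda/r$ for directions fixed in advance, and $\lambda$ for directions which use the data. Each value is attained. For example, let $r=10$, with one eigenvalue equal to 100 and the others equal to 1. The critical gain for the rate $n^{-1/3}$ is then 901 times smaller for data-dependent directions than for the best independent ones. The result is asymptotic, and Section 4 shows that the initial stage can be long.

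The construction turns the error vector onto a line where it contracts quickly. This idea, and the difference between controlling one initial vector and controlling all of them, are known for switched linear systems (Stanford and Urbano (1994), Jungers and Mason (2017)). So is the use of determinants to bound the second kind of rate (see Bochi and Morris (2015)). In that work the matrices and the state are known and there is no noise. Here the Hessian and the minimum must be learned from the searches themselves, and the bounds must allow for noise and for the random lengths of the searches.

## 2. Description of the process

An observation at $x\in R^r$ equals $f(x)$ plus an error. The $n$th cycle starts at $X_0^n=X_n$ and uses a unit vector $d_n$. At its $i$th step, observations $Y_{2i+1}^n$ and $Y_{2i}^n$ are taken at $X_i^n+c_nd_n$ and $X_i^n-c_nd_n$, and

$$X_{i+1}^n=X_i^n-\frac{a_n}{2c_n}Z_i^nd_n,\qquad Z_i^n=Y_{2i+1}^n-Y_{2i}^n. \tag{2.1}$$

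Step $i\ge1$ is a *reversal* if $Z_i^nZ_{i-1}^n<0$. The cycle ends with its $N$th reversal, where $N\ge1$ is fixed. If it has taken $L_n$ steps, then $X_{n+1}=X^n_{L_n}$. For positive constants $a$ and $c$, put

$$a_n=a/n,\qquad c_n=cn^{-1/6},\qquad \alpha=(2N+1)a. \tag{2.2}$$

This is the process of Kushner and Gavin with $N_n=N$, $a_i^n=a_n$ and $c_i^n=c_n$. We use two conditions.

**(A1)** The function $f$ is twice differentiable, $f_{xx}$ is Lipschitz, and $k_0I\le f_{xx}\le K_0I$ for some positive $k_0,K_0$.

**(A2)** The errors are independent of one another and of $X_1$, and have a common law with mean zero and finite moments of all orders. The difference $\xi$ of two errors has a bounded density $p=e^{-\phi}$, where $\phi$ has a bounded continuous second derivative on the real line.

Normal errors satisfy (A2). Note that $p$ is positive and even. Let $\theta$ be the minimum point of $f$, let $H=f_{xx}(\theta)$, and let $\mu$ and $\lambda$ be the smallest and largest eigenvalues of $H$. Besides the Euclidean norm $|x|$ we use $\|x\|=(x'Hx)^{1/2}$.

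Let $\mathscr B_n$ be generated by $X_1$ and the directions and observations of the first $n-1$ cycles. Let $\bar{\mathscr B}_n$ include $d_n$ as well, and let $E_n,P_n$ denote conditioning on $\bar{\mathscr B}_n$. A *rule* is any way of choosing the directions for which the errors of cycle $n$ are independent of $\bar{\mathscr B}_n$. We distinguish three nested classes.

- **Class 1.** The $d_n$ are independent and identically distributed, and independent of $X_1$ and the errors.
- **Class 2.** The sequence $\{d_n\}$ is independent of $X_1$ and the errors, but otherwise arbitrary.
- **Class 3.** All rules.

The *exponent* of a rule is

$$\chi=\sup\{\rho\ge0:\ n^\rho|X_n-\theta|\text{ is bounded w.p. }1\}.$$

The mean length of a cycle will be seen to tend to $2N+1$, so counting observations instead of cycles would give the same exponent.

We now describe the rule which is optimal in Class 3. It is built from a deterministic sequence of directions.

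*The steering sequence.* Let $B$ be positive definite with largest eigenvalue $\lambda_B$, let $z\in R^r$, and let $n\ge\alpha\lambda_B$. Choose measurably a unit eigenvector $v$ for $\lambda_B$ with $v'z\ge0$. Define $d_k$ and $y_k$, $k\ge n$, as follows. Put

$$y_n=B^{1/2}z,\qquad y_{k+1}=\Big(I-\frac\alpha kB^{1/2}d_kd_k'B^{1/2}\Big)y_k.$$

As long as the angle between $y_k$ and $v$ exceeds $\alpha\lambda_B/n$, let $w_k$ be the unit vector in their plane with $w_k'y_k=0$ and $w_k'v>0$, and take $d_k$ proportional to $B^{-1/2}(y_k/|y_k|-w_k)$. From the first time that this condition fails, take $d_k=v$ forever. If $z=0$, take $d_k=v$ throughout. We call $\{d_k\}$ the steering sequence for $(B,z,n)$.

*The adaptive rule.* Let $q_j$ be positive integers; we use either $q_j=j$ or a constant. Put $n_1=1$ and $n_{j+1}=3q_j^rn_j$. The $j$th *block* consists of the cycles $n_j\le k<n_{j+1}$. Write $n=n_j$. For $n\le k<3n$, draw $d_k$ uniformly from the unit sphere, independently of the past. For $s=1,2$ form

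$$\bar X_s=\frac1n\sum_{k=sn}^{sn+n-1}X_k,\qquad G_s=\frac rn\sum_{k=sn}^{sn+n-1}\frac{Z_0^k}{2c_k}d_k,$$

and let

$$S=\frac{r(r+2)}{2n}\sum_{k=n}^{2n-1}\frac{Y_0^k+Y_1^k}{c_k^2}\Big(d_kd_k'-\frac Ir\Big).$$

These are random-direction estimates of a familiar kind (compare Prashanth et al. (2017)). The matrix $S$ estimates only the traceless part of $H$, and we recover the trace from a secant equation. With $D=\bar X_2-\bar X_1$, put

$$\hat H=S+\frac{D'(G_2-G_1-SD)}{|D|^2}\,I,\qquad \hat z=X_{3n}-\bar X_2+\hat H^{-1}G_2. \tag{2.3}$$

Thus $\hat z$ estimates $X_{3n}-\theta$. For the rest of the block, use the steering sequence for $(\hat H,\hat z,3n)$. If it is undefined, use the first coordinate direction.

## 3. The main theorem

**THEOREM.** *Assume* (2.2), (A1) *and* (A2), *and put*

$$\Lambda_1=1/\operatorname{tr}H^{-1},\qquad \Lambda_2=\lambda/r,\qquad \Lambda_3=\lambda.$$

(a) *For $i=1,2,3$, Class $i$ contains a rule with $\chi\ge\min\{1/3,\alpha\Lambda_i\}$. If $\alpha\Lambda_i>1/3$, it contains a rule for which $n^{1/3}(X_n-\theta)$ is bounded in probability. For $i=1,2$ these rules depend on $f$ only through $H$. For $i=3$ the adaptive rule serves, with $q_j=j$ for the first assertion and with any sufficiently large constant $q_j$ for the second.*

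(b) *For every rule, $\limsup n^{1/3}|X_n-\theta|=\infty$ w.p. 1. If $\alpha\lambda<1/3$, then also $\liminf n^{\alpha\lambda}|X_n-\theta|>0$ w.p. 1.*

(c) *If $X_1$ has an everywhere positive density, then for $i=1,2,3$ the largest exponent in Class $i$ is exactly $\min\{1/3,\alpha\Lambda_i\}$.*

*Remarks and Outline of Proof.* Some condition on $X_1$ is needed for Classes 1 and 2. If $X_1-\theta$ happened to be an eigenvector for $\lambda$, one could search along that line forever.

On the time scale $\alpha\log n$, the error roughly follows $\dot x=-dd'Hx$. If $d$ is proportional to the gradient $Hx$, almost every orbit becomes tangent to an eigenvector for $\mu$, and decays at rate $\mu$. If $d$ is proportional to $H^{-1}x$, which is the gradient multiplied *twice* by the inverse Hessian, the orbits are those of $\dot x=-H^{-1}x$. Almost every one becomes tangent to an eigenvector for $\lambda$, and decays at rate $\lambda$. The steering sequence makes the same turn in bounded time. A sequence fixed in advance must serve all initial errors at once. It contracts volume at rate $d'Hd\le\lambda$, which accounts for the factor $1/r$.

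Part 1 analyzes one cycle, Part 2 a block of cycles, and Part 3 the steering sequence. Parts 4 and 5 prove (a), Part 6 proves (b), and Parts 7 and 8 supply the remaining bounds in (c). The proof also applies, with $\alpha=a$, to the ordinary scheme in which each cycle is a single step.

**PROOF OF THEOREM.** We may take $\theta=0$. The letter $C$ denotes positive constants which may change from line to line.

***Part 1.*** *Every cycle ends w.p. 1. There is an $n_0$ such that, for every rule and $n\ge n_0$,*

$$E_nf(X_{n+1})\le f(X_n)-\tfrac18a_n\big(d_n'f_x(X_n)\big)^2+Cn^{-5/3}. \tag{3.1}$$

*Moreover, on the set $\Omega_n=\{|X_n|\le n^{1/12}\}$,*

$$X_{n+1}=X_n-\frac\alpha n(d_n'HX_n+b_n)d_n+n^{-5/6}\zeta_nd_n, \tag{3.2}$$

*where $b_n$ is $\bar{\mathscr B}_n$ measurable and*

$$|b_n|\le C(|X_n|^2+n^{-1/3}),\quad E_n\zeta_n=0,\quad E_n\zeta_n^2\ge1/C,\quad E_n|\zeta_n|^3\le C. \tag{3.3}$$

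PROOF. Fix $n$, and omit it where possible. Put $m^n(x)=f(x+c_nd)-f(x-c_nd)$, $m_i=m^n(X_i^n)$ and $g_i=d'f_x(X_i^n)$. Then $Z_i=m_i+\xi_i$, where the $\xi_i$ are independent copies of $\xi$. By (A1),

$$\frac{m_i}{2c_n}=g_i+O(c_n^2),\qquad m_{i+1}=m_i-a_nh_iZ_i. \tag{3.4}$$

Here $h_i\in[k_0,K_0]$ is an average of $d'f_{xx}d$ over points within $c_n$ of the segment from $X_i^n$ to $X_{i+1}^n$.

During a run of positive $Z_i$, the $m_i$ decrease. The conditional probability of a reversal is therefore positive and does not decrease. The same holds for negative runs, so the cycle ends.

For (3.1) we follow Kushner and Gavin. By Taylor's formula, the conditional mean change of $f$ at step $i$ is at most

$$-a_ng_i\frac{m_i}{2c_n}+\frac{K_0a_n^2}{8c_n^2}(m_i^2+E\xi^2)\le-\tfrac14a_ng_i^2+Cn^{-5/3}\le-\tfrac18a_ng_i^2+Cn^{-5/3}I_{\{|g_i|\le1\}}$$

for large $n$. A step $i\ge1$ with $|g_i|\le1$ has $|m_i|\le1$, so it is a reversal with conditional probability at least $P(\xi>1)$. The mean number of steps with $|g_i|\le 1$ is thus at most $1+N/P(\xi>1)$. Summing over the cycle and using Fatou's lemma gives (3.1).

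On $\Omega_n$ we have $|m_0|\le Cn^{-1/12}\le1$, and we may assume $a_nK_0\le1$. Iterating (3.4) gives

$$|m_i|\le1+a_nK_0\sum_{l<i}(1-a_nk_0)^{i-1-l}|\xi_l|,\qquad \sum_{i<k}|m_i|\le k+\frac{K_0}{k_0}\sum_{l<k}|\xi_l|.$$

The event $\sum_{l<k}|\xi_l|>2kE|\xi|$ has probability $O(k^{-\ell})$ for every $\ell$. Off this event, if $L>k$, at least half of the first $k$ steps have $|m_i|\le C$. Each such step with $i\ge1$ is a reversal with conditional probability at least $P(\xi>C)$. Hence $P_n(L>k)=O(k^{-\ell})$ for every $\ell$, uniformly on $\Omega_n$ and in $n$.

Put $M=\sum_{i<L}(1+|\xi_i|)$. Since $\xi_i$ is independent of $\{L>i\}$, Minkowski's inequality bounds every conditional moment of $M$. Also $m_{i+1}-m_0=(1-a_nh_i)(m_i-m_0)-a_nh_i(m_0+\xi_i)$. Thus

$$E_nM^\ell\le C_\ell,\qquad |m_i-m_0|\le a_nK_0M\quad(i\le L). \tag{3.5}$$

Because $p$ is even and bounded, step $i\ge1$ is a reversal with conditional probability $\frac12+O(|m_i|)$. There are exactly $N$ reversals, so

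$$E_nL=2N+1+O(|m_0|+a_n). \tag{3.6}$$

Let $\Sigma=\sum_{i<L}Z_i$. By Wald's identities, $\sum_{i<L}\xi_i$ has conditional mean zero and variance $E\xi^2\,E_nL$. By (3.5), $\sum_{i<L}m_i$ has root mean square $O(|m_0|+a_n)=o(1)$. So the conditional variance of $\Sigma$ is bounded below, its moments are bounded above, and

$$E_n\Sigma=(2N+1)m_0+O(m_0^2+a_n).$$

Finally $m_0/2c_n=d'HX_n+O(|X_n|^2+c_n^2)$ and $|m_0|\le Cc_n(|X_n|+c_n^2)$. This proves (3.2) and (3.3), with $\zeta_n=-(a/2c)(\Sigma-E_n\Sigma)$. ∎

Put $F=f-f(0)$. By (3.1), $F(X_n)+C\sum_{k\ge n}k^{-5/3}$ is a nonnegative supermartingale for $n\ge n_0$, conditionally on $\mathscr B_{n_0}$. Hence $\{X_n\}$ is bounded, and $\Omega_n$ occurs for all large $n$, w.p. 1. We set $b_n=\zeta_n=0$ off $\Omega_n$ and for $n<n_0$.

***Part 2.*** Let $n_j$ be integers whose ratios $Q_j=n_{j+1}/n_j$ are at least 2 and are bounded by a polynomial in $j$. Suppose that for $n_j\le k<2n_j$ the direction $d_k$ is independent of $\mathscr B_k$, and that $Ed_kd_k'=A$ is a fixed positive definite matrix. The other directions are arbitrary. Put

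$$e_j=\|X_{n_j}\|,\qquad \bar e_j=\max\{\|X_k\|:n_j\le k\le n_{j+1}\}.$$

Call a random sequence *negligible* if w.p. 1 it is $O(e^{-\delta j})$ for some $\delta>0$. Multiplication by a power of $Q_j$ preserves this property.

The sequence $\bar e_j$ is negligible. Indeed, (3.1) and $|f_x|^2\ge2k_0F$ give, conditionally on $\mathscr B_{n_0}$,

$$EF(X_{n_{j+1}})\le\vartheta\,EF(X_{n_j})+Cn_j^{-2/3}$$

for large $j$ and some $\vartheta<1$. These means therefore decrease geometrically. The maximal inequality for supermartingales and the Borel–Cantelli lemma give the assertion.

We write $R_j$ for any quantity of the form

$$\epsilon_je_j+Q_j^CW_jn_j^{-1/3},$$

where $\epsilon_j\ge0$ is negligible, $W_j\ge1$, and $\sup_jEW_j^2<\infty$. Inequalities involving $R_j$ are asserted w.p. 1 for all large $j$. Define

$$\Phi(k,n)=\prod_{i=n}^{k-1}\Big(I-\frac\alpha id_id_i'H\Big),\qquad \Phi_A(k,n)=\prod_{i=n}^{k-1}\Big(I-\frac\alpha iAH\Big),$$

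with later factors on the left. The matrices $d_id_i'H$ and $AH$ are self-adjoint for the inner product $x'Hy$, with eigenvalues in $[0,\lambda]$. So the factors with $i\ge\alpha\lambda$ do not increase $\|\cdot\|$. We claim that

$$\|X_k-\Phi(k,n)X_n\|\le R_j\quad(n_j\le n\le k\le n_{j+1}),\qquad \bar e_j\le e_j+R_j,\qquad \bar e_j^2\le R_j. \tag{3.7}$$

Let $J_k=\sum_{i=n}^{k-1}i^{-5/6}\zeta_id_i$. By Doob's inequality, $|J_k|\le W_jn_j^{-1/3}$ for all these $n$ and $k$, with $W_j$ as above. The vector $U_k=X_k-J_k-\Phi(k,n)X_n$ satisfies $U_n=0$ and

$$U_{k+1}=\Big(I-\frac\alpha kd_kd_k'H\Big)U_k-\frac\alpha k(d_k'HJ_k+b_k)d_k.$$

Hence $\|X_k-\Phi(k,n)X_n\|\le CQ_j(W_jn_j^{-1/3}+\bar e_j^2)$. Take $n=n_j$ and use $Q_j\bar e_j\to0$ to get $\bar e_j\le2e_j+CQ_jW_jn_j^{-1/3}$. Multiplying by the negligible $\bar e_j$ gives $\bar e_j^2\le R_j$, and (3.7) follows.

On a fixed stretch of cycles in which each $d_i$ is independent of $\mathscr B_i$ with second moment matrix $A$, (3.7) also holds with $\Phi_A$ in place of $\Phi$. To see this, add to $J_k$ the martingale differences $(\alpha/i)(A-d_id_i')HX_iI_{\Omega_i}$, which are $O(i^{-5/6})$.

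Now suppose that, for some constants $\Gamma,\beta>0$,

$$e_{j+1}\le\Gamma Q_j^{-\beta}e_j+R_j. \tag{3.8}$$

We draw two conclusions.

(i) *If $Q_j\to\infty$ or $\Gamma=1$, then $\chi\ge\min\{1/3,\beta\}$.*

(ii) *If $Q_j=Q$ is constant and $\Gamma Q^{-\beta}<Q^{-1/3}$, then $n^{1/3}X_n$ is bounded in probability.*

Let $u_j=n_j^\rho e_j$, where $0<\rho<\min\{1/3,\beta\}$ in case (i) and $\rho=1/3$ in case (ii). There is a constant $\vartheta<1$ such that, for large $j$,

$$u_{j+1}\le\vartheta u_j+Q_j^CW_jn_j^{\rho-1/3}.$$

In case (i) the last term tends to zero, because $W_j\le j$ eventually, so $u_j\to0$. In case (ii), $u_j\le o(1)+C\sum_{i<j}\vartheta^{j-1-i}W_i$, which is bounded in probability. The times between the $n_j$ are covered by $\bar e_j\le e_j+R_j$ and $Q_j=n_j^{o(1)}$.

***Part 3.*** *If $\{d_k\}$ is the steering sequence for $(H,z,n)$, then for $k\ge n$,*

$$\|\Phi(k,n)z\|\le\Big[e^{\pi\lambda/\mu}\Big(\frac nk\Big)^{\alpha\lambda}+\frac{\alpha\lambda}n\Big]\|z\|. \tag{3.9}$$

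*The same holds for any positive definite matrix, with its own norm and eigenvalues.*

PROOF. The left side is $|y_k|$, which does not increase. In the first phase, put $s=\alpha d_k'Hd_k/k$, so that $\alpha\mu/k\le s\le\alpha\lambda/n\le1$. The choice of $d_k$ gives

$$y_{k+1}=(1-s/2)y_k+(s/2)|y_k|w_k.$$

Thus $y_k$ turns toward $v$ through the angle $\arctan(s/(2-s))$, which lies between $s/2$ and $s$. It does not pass $v$, and the initial angle is at most $\pi/2$. The first phase therefore ends at an index $n^*$ with $\alpha\mu\log(n^*/n)\le\pi$.

For $k\le n^*$ the bracket in (3.9) is at least 1. After $n^*$, the component of $y_k$ orthogonal to $v$ is constant, with length at most $(\alpha\lambda/n)\|z\|$. The component along $v$ is multiplied by

$$\prod_{i=n^*}^{k-1}(1-\alpha\lambda/i)\le(n^*/k)^{\alpha\lambda}\le e^{\pi\lambda/\mu}(n/k)^{\alpha\lambda}.\qquad∎$$

***Part 4.*** We prove (a) for Classes 1 and 2.

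For Class 1, draw $d_n$ from an orthonormal eigenbasis of $H$, with probabilities inversely proportional to the eigenvalues. Then $AH=\Lambda_1I$. With $n_j=2^j$, the version of (3.7) for $\Phi_A$ gives (3.8) with $\Gamma=1$ and $\beta=\alpha\Lambda_1$. Apply (i) and (ii).

For Class 2, use the blocks of the adaptive rule, so that $Q_j=3q_j^r$, and use uniform directions for $n_j\le k<3n_j$. Put $t_s=3n_jq_j^s$ for $0\le s\le r$. Let $z_1,\dots,z_r$ be orthonormal for $x'Hy$. For $t_{s-1}\le k<t_s$, use the steering sequence for

$$\big(H,\ \Phi(t_{s-1},t_0)z_s,\ t_{s-1}\big).$$

In the finitely many blocks where this is undefined, use any fixed direction. No observations enter this choice.

The $s$th stage contracts the image of $z_s$ according to (3.9), and no other stage expands it. Hence, for all $x$,

$$\|\Phi(t_r,t_0)x\|\le\sqrt r\,\big[e^{\pi\lambda/\mu}q_j^{-\alpha\lambda}+\alpha\lambda/n_j\big]\|x\|.$$

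By (3.7), we obtain (3.8) with $\beta=\alpha\lambda/r$ and with $\Gamma$ independent of the $q_j$. Apply (i) with $q_j=j$, and (ii) with a large constant $q_j$.

***Part 5.*** *The adaptive rule satisfies* (3.8) *with $\beta=\alpha\lambda$ and with $\Gamma$ independent of the $q_j$.* By (i) and (ii), this completes the proof of (a).

PROOF. Write $n=n_j$ and $H^0=H-(\operatorname{tr}H/r)I$. For $d$ uniform on the sphere,

$$Edd'=I/r,\qquad E\big[(d'Hd)(dd'-I/r)\big]=\frac{2}{r(r+2)}H^0.$$

Condition on $\mathscr B_k$ and restrict to $\{|X_k|\le1\}$, which holds for all large $k$. The $k$th term averaged in $S$ has conditional mean $H^0+O(|X_k|+c_k)$, because the contribution of $2f(X_k)$ has mean zero. Its conditional variance is $O(n^{2/3})$. The martingale part of $S$ thus has second moment $O(n^{-1/3})$, and $|S-H^0|$ is negligible.

The $k$th term averaged in $G_s$ has conditional mean $HX_k+O(|X_k|^2+n^{-1/3})$ and conditional variance $O(n^{1/3})$. With (3.7), this gives $|G_s-H\bar X_s|\le R_j$.

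By (3.7) for $A=I/r$, the vector $D$ differs by at most $R_j$ from

$$\frac1n\sum_{k=n}^{2n-1}\big[\Phi_A(k+n,n)-\Phi_A(k,n)\big]X_n.$$

On an eigenvector of $H$ with eigenvalue $h$, the matrix acting here has an eigenvalue which tends to $\int_1^2[(t+1)^{-\alpha h/r}-t^{-\alpha h/r}]\,dt<0$. So there are a constant $\gamma>0$ and a single remainder $R_j$ for which (3.7) holds and

$$|D|\ge\gamma e_j-R_j,\qquad |G_s-H\bar X_s|\le R_j,\qquad e_j\big(|S-H^0|+1/n\big)\le R_j. \tag{3.10}$$

Fix this $R_j$, and let $\eta_0$ be a small constant depending only on $\alpha$ and $H$. If $R_j\ge\eta_0e_j$, then $e_{j+1}\le e_j+R_j\le(1+1/\eta_0)R_j$, whatever directions are used.

Suppose instead that $\eta=R_j/e_j<\eta_0$. Then $|D|\ge\gamma e_j/2$, and

$$G_2-G_1-SD=(\operatorname{tr}H/r)D+(H^0-S)D+O(R_j).$$

By (2.3) and (3.10), $|\hat H-H|\le C\eta$. For small $\eta_0$ the eigenvalues of $\hat H$ lie in $[\mu/2,2\lambda]$, so the steering sequence is defined for large $j$. Also

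$$|\hat z-X_{3n}|=|\hat H^{-1}(G_2-\hat H\bar X_2)|\le CR_j,\qquad |\hat z|\le Ce_j.$$

Let $\hat\Phi$ be the product formed with $\hat H$ and the same directions. All partial products of $\Phi$ and $\hat\Phi$ are bounded by a constant, and

$$\Phi(n_{j+1},3n)-\hat\Phi(n_{j+1},3n)=\sum_{k=3n}^{n_{j+1}-1}\frac\alpha k\,\Phi(n_{j+1},k+1)\,d_kd_k'(\hat H-H)\,\hat\Phi(k,3n).$$

This has norm at most $C\eta\log Q_j$. Apply (3.7), and then (3.9) for $\hat H$, whose largest eigenvalue we call $\hat\lambda$. We obtain

$$e_{j+1}\le C(Q_j/3)^{-\alpha\hat\lambda}e_j+CR_j\log Q_j.$$

Replacing $\hat\lambda$ by $\lambda$ changes the first term by at most $C\eta e_j\log Q_j=CR_j\log Q_j$. None of these constants depends on the $q_j$. ∎

***Part 6.*** We prove (b). Put $z_n=n^{1/3}X_n$ and fix $K$. If $|z_n|\le K$ and $n$ is large, (3.2) gives

$$|z_{n+1}|\ge|z_n+t_nd_n|,\qquad t_n=\beta_n/n+n^{-1/2}\zeta_n,$$

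where $\beta_n$ is $\bar{\mathscr B}_n$ measurable and is bounded in terms of $K$.

Let $\Psi(z)$ be a smooth nondecreasing function of $|z|^2$ which equals $e^{\kappa|z|^2}$ for $|z|\le K+1$ and is constant for large $|z|$. Write $s_n=d_n'z_n$ and $v_n=E_n\zeta_n^2$. Taylor's formula and (3.3) give

$$E_n\Psi(z_{n+1})-\Psi(z_n)\ge\frac{\kappa\Psi(z_n)}n\big[v_n+2\beta_ns_n+2\kappa v_ns_n^2\big]-O(n^{-3/2}).$$

The bracket is at least $v_n-\beta_n^2/(2\kappa v_n)$. Choose $\kappa$ so large that this is at least $v_n/2$. For large $n$, the conditional mean increment of $\Psi$ is then at least $\delta/n$ while $|z_n|\le K$, for some $\delta>0$. Since $\Psi$ is bounded and $\sum1/n=\infty$, optional stopping shows that w.p. 1 the sequence $z_n$ does not remain in this ball from any time on. This is the first assertion.

Now let $\beta=\alpha\lambda<1/3$. Put $\pi_k=\prod_{i<k}(1-\beta/i)$, which is of exact order $k^{-\beta}$, and $U_k=|X_k|/\pi_k$. Take the scalar product of (3.2) with $X_k/|X_k|$, read as zero if $X_k=0$. On $\Omega_k$ this gives

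$$U_{k+1}\ge U_k(1-C|X_k|/k)-Ck^{\beta-4/3}+J_{k+1}-J_k, \tag{3.11}$$

where $J_k$ is a martingale whose increments have conditional variance at most $Ck^{2\beta-5/3}$.

Let $n$ be the first time after a fixed $n'$ at which $|z_n|\ge K$. It is finite w.p. 1. Put $u=Kn^{-1/3}/\pi_n\le U_n$. Suppose that $\Omega_i$ occurs for all $i\ge n'$, and that $U_k<u/2$ for some $k>n$. Let $l$ be the last index before $k$ with $U_l\ge u$. For $l<i<k$ we have $U_i<u$, and so $|X_i|\le CKn^{-1/3}(n/i)^\beta$. Summing (3.11) from $l$ to $k-1$ gives

$$U_k\ge u\big(1-Cn^{-11/12}-CKn^{-1/3}-C/K\big)-2\sup_{i\ge n}|J_i-J_n|.$$

If $K$ is large, and then $n'$ is large, this forces $\sup_{i\ge n}|J_i-J_n|\ge u/8$. By Doob's inequality, that event has conditional probability at most $Cn^{2\beta-2/3}/u^2\le C/K^2$. Letting $n'\to\infty$ and then $K\to\infty$ shows that $\liminf U_k>0$ w.p. 1.

Thus every rule has $\chi\le\min\{1/3,\alpha\lambda\}$, which proves (c) for Class 3.

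***Part 7.*** *If $X_1$ has a positive density $\psi$, every rule of Class 2 has $\chi\le\alpha\lambda/r$.*

PROOF. For fixed errors, the map from $X_1$ to $X_n$ is discontinuous, because the cycle lengths change. So volumes cannot be compared through its Jacobian alone. We compare the process with one run backward, a device known from fluctuation theorems in statistical physics (see Seifert (2005)).

Condition on the directions. The record $(Z_0^k,\dots,Z^k_{L_k-1})$ of a cycle lies in the set of finite sequences whose $N$th sign change occurs at the last term. Give this set Lebesgue measure in each length. For every real $m$, the product $\prod_ip(z_i-m)$ is a probability density on it, since it describes independent variables stopped at their $N$th sign change. The actual conditional density of the record is $\prod_ip(z_i-m^k(X_i^k))$. Put

$$V_k=\prod_{i<L_k}\frac{p\big(Z_i^k-m^k(X_{k+1})\big)}{p\big(Z_i^k-m^k(X_i^k)\big)}.$$

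For every Borel set $O$,

$$E\Big[I_{\{X_n\in O\}}\,\psi(X_1)^{-1}\prod_{k<n}V_k\Big]=\operatorname{vol}(O). \tag{3.12}$$

To see this, write the expectation as an integral over $X_1$ and the $n-1$ records. The density $\psi$ and the denominators cancel. For fixed records, $X_n$ is a translate of $X_1$ by (2.1), so we may integrate over $X_n$ instead. Since the directions are fixed, $X_{k+1}$ is then a function of $X_n$ and the records after the $k$th. Integrate out the first record, then the second, and so on. Each integration gives 1, and (3.12) follows.

We next bound $V_k$ from below on $\{|X_k|\le1\}$, using the notation of Part 1 for cycle $k$. Put

$$\Delta_i=m_i-m_L=a_k\sum_{l=i}^{L-1}h_lZ_l.$$

By (A2), $|\phi'(x)|\le C|x|$ and

$$\log V_k=\sum_{i<L}\big[\phi(\xi_i)-\phi(\xi_i+\Delta_i)\big]\ge-\sum_{i<L}\phi'(\xi_i)\Delta_i-C\sum_{i<L}\Delta_i^2.$$

By (3.5), $|Z_l-\xi_l|\le Cc_kM$ and $|Z_l|\le CM$. The cycle therefore stays within $Ck^{-5/6}M^2$ of $X_k$, and $|h_l-d_k'Hd_k|\le C(|X_k|+c_k)M^2$. Hence

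$$\log V_k\ge-a_k(d_k'Hd_k)T_k-Ca_k(|X_k|+c_k)M^5,\qquad T_k=\sum_{i\le l<L}\phi'(\xi_i)\xi_l. \tag{3.13}$$

The terms of $T_k$ with $i<l$ have mean zero, because $\xi_l$ is independent of $\xi_i$ and $\{L>l\}$ jointly. Integration by parts gives $E\xi\phi'(\xi)=1$. So $E_kT_k=E_kL$, which tends to $2N+1$ by (3.6).

The right side of (3.13) has conditional variance $O(k^{-2})$. Its deviations from its conditional means therefore form a convergent series. Since $d_k'Hd_k\le\lambda$, we conclude that w.p. 1 on $\{X_k\to0\}$,

$$\sum_{k<n}\log V_k\ge-(\alpha\lambda+o(1))\log n. \tag{3.14}$$

Let $\rho>\alpha\lambda/r$, and choose $\sigma$ with $\alpha\lambda<\sigma<r\rho$. By (3.12),

$$P\Big\{|X_n|\le n^{-\rho},\ \psi(X_1)^{-1}\prod_{k<n}V_k\ge n^{-\sigma}\Big\}\le Cn^{\sigma-r\rho}\to0.$$

By (3.14) and Fatou's lemma, the event that $|X_n|\le n^{-\rho}$ for all large $n$ has probability zero. ∎

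***Part 8.*** *If $X_1$ has a positive density, every rule of Class 1 has $\chi\le\alpha\Lambda_1$.*

PROOF. Let $A=Ed_nd_n'$, and let $\nu$ be the smallest eigenvalue of $AH$. Then $A\ge\nu H^{-1}$ and $\operatorname{tr}A=1$, so $\nu\le\Lambda_1$. If $\nu=0$, the component of $X_n$ in the null space of $A$ is constant and nonzero w.p. 1, so $\chi=0$. By Part 6, we may therefore assume that $\beta=\alpha\nu$ lies in $(0,1/3)$.

Choose $w$ with $AHw=\nu w$ and $\|w\|=1$. Fix a small $\eta>0$ and then a large $n$. By (3.12), the event $\|X_n-\eta w\|\le\eta/8$ has positive probability. Condition on it, and put $\pi_k=\prod_{i=n}^{k-1}(1-\beta/i)$ and $U_k=X_k/\pi_k$. Let $\tau$ be the first $k\ge n$ with $\|U_k-\eta w\|>\eta/2$. For $k<\tau$, (3.2) gives

$$U_{k+1}=B_kU_k+\pi_{k+1}^{-1}\Big(k^{-5/6}\tilde\zeta_k-\frac\alpha kb_kd_k\Big),\qquad B_k=I-\frac{\alpha(AH-\nu I)}{k-\beta}.$$

Here the $\tilde\zeta_k$ are vector martingale differences with bounded conditional variance, as in Part 2. The matrices $B_k$ fix $w$ and do not increase $\|\cdot\|$.

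Up to time $\tau$, the terms in $b_k$ contribute at most

$$C\sum_{k\ge n}k^{-1}\big(\eta^2\pi_k+k^{-1/3}/\pi_k\big)\le C(\eta^2+n^{-1/3})\le\eta/8.$$

The noise contributes $J_k$, where $J_n=0$ and $J_{k+1}=B_kJ_k+\pi_{k+1}^{-1}k^{-5/6}\tilde\zeta_k$. The sequence $\|J_k\|^2+C\sum_{i\ge k}\pi_{i+1}^{-2}i^{-5/3}$ is a supermartingale. Hence $\sup_k\|J_k\|\le\eta/8$ with probability at least $1-Cn^{-2/3}/\eta^2>0$.

On that event a finite $\tau$ would give $\|U_\tau-\eta w\|\le3\eta/8$, which is impossible. So $\liminf k^\beta|X_k|>0$ with positive probability, and $\chi\le\beta\le\alpha\Lambda_1$. This completes the proof of the theorem. ∎

## 4. Complements

*The angle condition.* Condition (A3) of Kushner and Gavin requires each direction to have a fixed positive chance of not being nearly orthogonal to the gradient. The adaptive rule can be made to satisfy it. Take $q_j$ constant, and replace each steering direction, independently with probability $\varepsilon$, by a uniform one, leaving the other planned directions unchanged.

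By telescoping, $\Phi(n_{j+1},3n_j)$ changes by at most $C\sum1/k$, summed over the replaced cycles. This is at most $2C\varepsilon\log Q$ for large $j$, w.p. 1. If $\varepsilon$ is small enough for the given $Q$, (3.8) persists with $2\Gamma$ in place of $\Gamma$. The rate $n^{-1/3}$ is therefore attainable under their condition whenever $\alpha\lambda>1/3$.

*The initial stage.* The remaining statements concern only the noise-free products $\Phi$. Let $s=\alpha/k\le1/\lambda$ and $g=d'Hx$. For complex $x$ and $b$, with $\|\cdot\|$ extended in the Hermitian way, expanding the square and using $s\,d'Hd\le1$ gives

$$\|x-s(g+b)d\|^2\le\|x\|^2+s\big(|b|^2-|g|^2\big). \tag{4.1}$$

Fix $n\ge\alpha\lambda$, put $t=\sum_{i=n}^{k-1}\alpha/i$, and let $w$ be an eigenvector for $\mu$ with $|w|=1$. By (4.1) with $b=0$ and the Schwarz inequality, $|\Phi(k,n)w-w|^2\le\mu t$. No choice of directions can halve this error before $t=1/(4\mu)$. The exponential dependence on $\lambda/\mu$ in (3.9) is therefore unavoidable.

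*Rules fixed in advance.* The rule of Class 2 uses $H$. The following result shows that a fixed sequence can do much better than the smallest eigenvalue only for an exponentially small fraction of a family of nearby Hessians.

**PROPOSITION.** *Fix any unit vectors $d_k$ and any $n\ge\alpha\lambda$. Let $\Phi_z(k,n)$ be the product formed with $H+z\mu I$ in place of $H$. For $K>0$, the set of $z\in[0,1]$ such that $|\Phi_z(k,n)|\le k^{-K\alpha\mu}$ for all large $k$ has Lebesgue measure at most $500e^{-K/72}$.*

PROOF. We may assume $K\ge144$, since otherwise the bound exceeds 1. The polynomial $P_k(z)=w'\Phi_z(k,n)w$ satisfies $P_k(-1)=1$. Apply (4.1) with $b=z\mu d'x$, so that $|b|^2\le|z|^2\mu\|x\|^2$. This gives $|P_k(z)|\le\exp(|z|^2\mu t/2)$ for complex $z$. In particular, $\log|P_k|\le71\alpha\mu\log k$ on the disc $|z+1|\le4e$, for large $k$.

We use Cartan's estimate (Levin (1980), Chapter I, Theorem 11). Suppose that $P$ is holomorphic on a closed disc of radius $2eR$, equals 1 at the center, and has modulus at most $M$. If $0<\eta\le3e/2$, then

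$$\log|P|\ge-\big(2+\log(3e/2\eta)\big)\log M$$

on the concentric disc of radius $R$, outside discs whose radii sum to at most $4\eta R$.

Take $R=2$, and choose $\eta$ so that $2+\log(3e/2\eta)=K/72$. For each large $k$, the set of $z\in[0,1]$ with $|P_k(z)|\le k^{-K\alpha\mu}$ then has measure at most $16\eta=24e^{3-K/72}$. Since $|P_k(z)|\le|\Phi_z(k,n)|$, Fatou's lemma completes the proof. ∎

## REFERENCES

[1] BOCHI, J. and MORRIS, I. D. (2015). Continuity properties of the lower spectral radius. *Proc. London Math. Soc.* **110** 477–509.

[2] CHEN, X., LAI, Z., LI, H. and ZHANG, Y. (2021). Online statistical inference for stochastic optimization via Kiefer–Wolfowitz methods. arXiv:2102.03389.

[3] DELYON, B. and JUDITSKY, A. (1993). Accelerated stochastic approximation. *SIAM J. Optim.* **3** 868–881.

[4] DIPPON, J. and RENZ, J. (1997). Weighted means in stochastic approximation of minima. *SIAM J. Control Optim.* **35** 1811–1827.

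[5] FABIAN, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* **39** 1327–1332.

[6] JUNGERS, R. M. and MASON, P. (2017). On feedback stabilization of linear switched systems via switching signal control. *SIAM J. Control Optim.* **55** 1179–1198.

[7] KESTEN, H. (1958). Accelerated stochastic approximation. *Ann. Math. Statist.* **29** 41–59.

[8] KIEFER, J. and WOLFOWITZ, J. (1952). Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23** 462–466.

[9] KUSHNER, H. J. and GAVIN, T. (1973). Extensions of Kesten's adaptive stochastic approximation method. *Ann. Statist.* **1** 851–861.

[10] LEVIN, B. JA. (1980). *Distribution of Zeros of Entire Functions*, rev. ed. Amer. Math. Soc., Providence.

[11] POLYAK, B. T. and JUDITSKY, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

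[12] POLYAK, B. T. and TSYBAKOV, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* **26** 126–133.

[13] PRASHANTH, L. A., BHATNAGAR, S., FU, M. and MARCUS, S. (2017). Adaptive system optimization using random directions stochastic approximation. *IEEE Trans. Automatic Control* **62** 2223–2238.

[14] SEIFERT, U. (2005). Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Phys. Rev. Lett.* **95** 040602.

[15] SPALL, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automatic Control* **37** 332–341.

[16] SPALL, J. C. (2000). Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Automatic Control* **45** 1839–1853.

[17] STANFORD, D. P. and URBANO, J. M. (1994). Some convergence properties of matrix sets. *SIAM J. Matrix Anal. Appl.* **15** 1132–1140.
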